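# Monte Carlo Remedy of the CVaR Approximation: Sharp Bounds on Out-of-Sample Risk

Claude

*Autonomous unpublished manuscript*

We study the remedy of Hong, Hu, and Zhang for programs with a value-at-risk (VaR) constraint at risk level $\alpha$. It starts from the conditional value-at-risk (CVaR) solution and solves a sequence of CVaR-like approximations. We assume that all subproblems use one sample of size $n$ and that ties are broken by least norm. Every iterate then satisfies the VaR constraint on the sample, and we determine how far it can violate the true constraint. For convex losses in any fixed dimension $d\ge2$, the worst-case expected violation probability of the $k$th iterate tends to exactly $\min\{1,(k+1)\alpha\}$ as $n\to\infty$, where the worst instance depends on $n$. Thus the CVaR solution has a distribution-free sample size, and no fixed later iterate has one. For normalized Lipschitz losses and a sufficiently small tolerance $\gamma\le d^{-5}$ on the loss, the sample size needed to remove this effect has order $d\log(1/\gamma)$. For affine losses, fixed $\alpha\le1/2$, large $d$, and $n\ge2d/\alpha$, one iteration raises the worst-case excess violation probability from $O(d/n+1/\sqrt n)$ to $\Theta(\sqrt{d/n})$.

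*Keywords:* value-at-risk; CVaR-like approximation; Monte Carlo; scenario optimization; lower bounds

## 1. Introduction

Value-at-risk (VaR) limits are a standard means of controlling risk in finance and engineering, and they often have to be enforced through simulation. We consider the model

$$\underset{x\in X}{\text{minimize}}\ \ h(x)\qquad\text{subject to}\ \ \mathrm{VaR}_{1-\alpha}(c(x,\xi))\le0. \tag{1}$$

Here $\alpha\in(0,1)$, the set $X\subset\Re^d$ is convex and compact, $h$ is convex and continuously differentiable, $\xi$ is a random vector, and the loss $c(\cdot,\xi)$ is convex on $\Re^d$. The constraint is equivalent to $p(x):=\Pr\{c(x,\xi)>0\}\le\alpha$. We call $p(x)$ the *risk* of $x$.

Problem (1) is nonconvex in general. Replacing VaR by conditional value-at-risk (CVaR) gives a convex but conservative problem (Rockafellar and Uryasev 2000, Nemirovski and Shapiro 2006). Building on Hong et al. (2011), Hong et al. (2014) identified the term that this approximation drops and recovered it through a sequence of convex "CVaR-like" approximations. Related difference-of-convex methods include those of Wang et al. (2023), Li et al. (2026), and Wang et al. (2026), whose analyses focus on convergence and objective values.

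With exact expectations, every iterate of the remedy is feasible. In practice the expectations are replaced by sample averages. Hong et al. (2014, §4.3) acknowledge that feasibility may then be lost, and they offer two reassurances. The first is that the method approximates the feasible region from the inside. The second is that a candidate can be tested on a fresh sample.

There are grounds for hoping that the first reassurance can be made a theorem. Several convex sample-based methods have guarantees that hold for all distributions and all convex losses, up to uniqueness or nondegeneracy conditions. This is true of scenario programs (Calafiore and Campi 2005, Campi and Garatti 2008), of scenario programs with discarded constraints (Calafiore 2010, Campi and Garatti 2011, Romao et al. 2023), and of empirical CVaR minimization (Ramponi and Campi 2018, Arici et al. 2021). These results do not cover the remedy, whose subproblems depend on the sample through the preceding iterate. The bounds of Luedtke and Ahmed (2008) do cover it, but for general Lipschitz losses they need a tolerance on the loss, and they diverge as it shrinks.

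We show that this gap in the theory reflects the behavior of the method. Our contributions are as follows. (1) We bound the risk of the $k$th iterate by about $(k+1)(\alpha+d/n)$ on every instance, when one sample is reused and ties are broken by least norm. (2) For every $d\ge2$ and all large $n$, we construct an instance on which the risk is nearly $\min\{1,(k+1)\alpha\}$ throughout any fixed number of iterations. Hence each step can cost a whole additional risk budget. (3) The construction also shows that the dependence $d\log(1/\gamma)$ on a sufficiently small loss tolerance $\gamma$ cannot be improved for this method. (4) For affine losses, fixed $\alpha\le1/2$, large $d$, and $n\ge2d/\alpha$, we show that one step can produce an excess risk of order $\sqrt{d/n}$, which is the largest order possible for a sample-feasible point.

Our upper bound adapts the support-scenario arguments of the literature above. The main lower bound uses two existing ideas. One is that a convex optimization method can store its sample in its output (Feldman 2016, Amir et al. 2021); those constructions concern expected losses in a dimension that grows with $n$. The other is that convex hulls of points in convex position can realize arbitrary violation patterns. Berger and Jungers (2025) use this to build a planar scenario program whose solutions have infinite Vapnik–Chervonenkis (VC) dimension but still generalize. What is new here is that the remedy can be made to store a new $\alpha$-fraction of the sample at each step, in fixed dimension, and that this rate is exact.

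In §2 we state the algorithm and the upper bound. In §3 we construct the matching instances, and in §4 we treat affine losses. Section 5 discusses safeguards, and §6 concludes. The proofs are collected in the appendix.

## 2. Risk of the Monte Carlo Remedy

By an *instance* we mean a problem of the form (1) that satisfies the three assumptions of Hong et al. (2014).

**ASSUMPTION 1.** *At no $x\in X$ does $c(x,\xi)$ have an atom at zero.*

**ASSUMPTION 2.** *At each $x\in X$, the loss is almost surely continuously differentiable.*

**ASSUMPTION 3.** *On $X$, the loss has an integrable bound and an integrable Lipschitz constant.*

Where the gradient does not exist, $\nabla c(x,\xi)$ denotes a subgradient chosen by a fixed rule. As is customary, we take measurability of the iterates for granted.

### 2.1. The Sample-Based Procedure

Let $\xi_1,\xi_2,\ldots$ be independent copies of $\xi$. Write $c_j(x)=c(x,\xi_j)$ and $m=\alpha n$, which need not be an integer. For a finite index set $S$ with $|S|\ge m$, define

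$$F_S(x)=\max\Big\{\sum_{j\in S}\lambda_jc_j(x):\ 0\le\lambda_j\le1,\ \sum_{j\in S}\lambda_j=m\Big\},$$

$$V_S(x)=\{j\in S:c_j(x)>0\},\qquad L_S(x,x')=\sum_{j\in V_S(x')}\big[c_j(x')+\nabla c_j(x')^T(x-x')\big].$$

By linear programming duality, $F_S(x)=\min_t\{\sum_{j\in S}[c_j(x)+t]^+-mt\}$. For $S=\{1,\ldots,n\}$, the function $F_S/m$ is therefore the sample CVaR. The sample average implementation of Hong et al. (2014, §4.1), with $t$ minimized out and one sample used throughout, reads as follows.

**Algorithm (Sample CVaR-SCA)**

*Step 0.* Let $x_0$ minimize $h$ over $\{x\in X:F_S(x)\le0\}$.

*Step $k\ge1$.* Let $x_k$ minimize $h$ over $\{x\in X:F_S(x)\le L_S(x,x_{k-1})\}$.

Among several minimizers we take the one of least Euclidean norm. Our lower bounds hold for any tie-breaking rule. If Step 0 is infeasible, the algorithm returns nothing, and we count this outcome as having no violations and zero risk.

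**LEMMA 1.** *If Step 0 is feasible, then all iterates exist, $h(x_k)$ is nonincreasing, and $|V_S(x_k)|<m$ for every $k$.*

Thus the procedure is an inner approximation on the sample.

### 2.2. A Distribution-Free Upper Bound

Each subproblem is determined by little more than $m$ scenarios, even under degeneracy.

**LEMMA 2.** *Let $\ell$ be affine, and consider minimizing $h$ over $\{x\in X:F_S(x)\le\ell(x)\}$. Suppose that the problem is infeasible, or that its least-norm solution $x^*$ has $|V_S(x^*)|<m$. Then there is a set $J\subset S$ with $m\le|J|\le\lceil m\rceil+d$ such that the outcome is unchanged when $S$ is replaced by any $S'$ with $J\subset S'\subset S$. In the feasible case, $J$ can be chosen to contain $V_S(x^*)$.*

The last assertion means that the linearization in the next step requires no further scenarios. This leads to the following bound.

**THEOREM 1.** *Let $s_k=(k+1)(\lceil\alpha n\rceil+d)$. For every instance and every $k\ge0$,*

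$$\mathrm E[p(x_k)]\le\frac{s_k}{n+1}.$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$p(x_k)\le\frac1n\Big(\sqrt{s_k}+\sqrt{\log(1/\delta)}\Big)^2. \tag{2}$$

For $k=0$, Theorem 1 is a guarantee of the kind known for empirical CVaR minimization. For $k\ge1$, the factor $k+1$ may look like an artifact of the proof, because every iterate violates less than an $\alpha$-fraction of the sample. We show next that it is exact.

## 3. Sharpness of the Bound

### 3.1. The Worst-Case Risk

Call an instance *normalized* if $X$ has diameter at most one and every loss is 1-Lipschitz on $X$. For $\gamma\ge0$, let $p_\gamma(x)=\Pr\{c(x,\xi)>\gamma\}$, so that $p_\gamma(x)\le p(x)$.

**THEOREM 2.** *Fix $\alpha,\varepsilon\in(0,1)$ and an integer $K\ge1$. There is a constant $C=C(\alpha,\varepsilon,K)\ge1$ such that, for every $d\ge2$ and $n\ge C$, some normalized instance with a linear objective and continuously differentiable losses has the following property. With probability at least $1-\varepsilon$, for all $k=0,\ldots,K$:*

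1. *the subproblem in Step $k$ has a unique optimal solution;*
2. *$|V_S(x_k)|\le\varepsilon n$;*
3. *$p_\gamma(x_k)\ge\min\{1,(k+1)\alpha\}-\varepsilon$, where $\gamma=C^{-1}n^{-4}e^{-Cn/d}$.*

Theorems 1 and 2 immediately give the main conclusion.

**COROLLARY 1.** *For every $\alpha\in(0,1)$, $d\ge2$, and $k\ge0$,*

$$\lim_{n\to\infty}\ \sup\ \mathrm E[p(x_k)]=\min\{1,(k+1)\alpha\},$$

*where the supremum is over all instances of dimension $d$.*

For example, let $\alpha=0.05$ and $d=2$. However large the sample, there is an instance on which the 19th iterate satisfies almost all sampled scenarios and violates almost all new ones.

**REMARK 1.** The instance depends on $n$. Corollary 1 therefore rules out a distribution-free sample size, but it does not conflict with consistency for a fixed instance (Pagnoncelli et al. 2009). The condition $d\ge2$ is necessary. For $d=1$, each scenario is satisfied on an interval, so the violation events have VC dimension at most two, and uniform convergence bounds the limiting risk by $\alpha$.

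### 3.2. The Construction

We first build a base instance whose iterates record which scenarios were drawn. We then raise the loss of each scenario at points that the algorithm visits only when that scenario was not drawn.

Set

$$\beta=\frac{\min\{\alpha,1-\alpha,\varepsilon\}}{4(K+1)},\qquad Q=\Big\lceil\frac n\beta\Big\rceil,\qquad q=\frac{1-3\beta}{Q},\qquad b=\Big\lceil\frac{\alpha-2\beta}{q}\Big\rceil\le Q.$$

A scenario has label $*$ with probability $\beta$, label $0$ with probability $2\beta$, and each of the labels $1,\ldots,Q$ with probability $q$. For $k=0,\ldots,K$, let $I_k=\{kb+1,\ldots,(k+1)b\}$, reduced modulo $Q$ to a subset of $\{1,\ldots,Q\}$. Write $I_{\le k}=I_0\cup\cdots\cup I_k$. The block $I_k$ will fill most of the tail in Step $k$.

Write $x=(y,w,z)\in\Re\times\Re^{d-2}\times\Re$ and $v=(y,w)$, where $w$ is absent if $d=2$. Let $h(x)=-y$ and

$$X=\big\{x:\ -\tfrac12\le y\le K+1,\ \ \|w\|\le1,\ \ \|v\|^2\le z\le(K+1)^2+1\big\}.$$

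Fix a twice continuously differentiable $\omega:\Re\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. For $i\ge1$, let $\omega_i(y)=\sum_{k=0}^K\pm\,\omega(y-k)$, with the plus sign exactly when $i\in I_k$. Give each label $i\ge1$ a *code* $(\sigma_i,a_i)$, where $\sigma_i\in[0,\frac14]$, $a_i\in\Re^{d-2}$, and $\|a_i\|\le\frac14$. Put $\omega_0=0$, $\sigma_0=0$, and $a_0=0$. Define

$$A=\frac{\alpha-\beta}{\beta},\qquad B=\max|\omega''|,\qquad\theta=\frac1{10(K+1)},\qquad\eta=\frac{\theta}{(B+1)(K+1)^2+11}.$$

The base losses are

$$\begin{aligned}f_*(x)&=A\{(y+1)^2+\eta\|w\|^2\},\\ f_i(x)&=-1+\eta\{z+By^2+\omega_i(y)+\sigma_i-2a_i^Tw\},\qquad i=0,\ldots,Q.\end{aligned} \tag{3}$$

They are convex by the choice of $B$. On $X$ we have $f_*>0$ and $|f_i+1|\le\theta-8\eta$.

Let $N=(N_*,N_0,\ldots,N_Q)$ be the vector of label counts in the sample. Put $N(I)=\sum_{i\in I}N_i$, $m'=m-N_*$, and $\kappa=AN_*/m'$. Call $N$ *typical* if

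$$N_*\le2\beta n,\qquad|\kappa-1|\le\theta,\qquad N(I_k)\le m'\le N(I_k)+N_0\quad(k=0,\ldots,K). \tag{4}$$

**LEMMA 3.** *Let $N$ be typical and $0\le k\le K$. For any codes, Step $k$ on the base instance has a unique solution $x_k(N)=(v_k,\|v_k\|^2)$, where $v_k=(y_k,w_k)$ and $|y_k-k|\le\frac15$. Suppose also that $i\in I_{\le k}$ and $N_i\ge1$, and let $\mu=\eta\,3^{-K-1}/n$. Then*

$$-\frac{\partial y_k}{\partial\sigma_i}\ge\mu\qquad\text{and}\qquad w_k=u_ka_i+\tilde w_k,$$

*where the scalar $u_k\ge\mu$ and the vector $\tilde w_k$ do not depend on $(\sigma_i,a_i)$.*

Every sampled label in $I_{\le k}$ thus leaves a trace in $x_k$. With suitable codes, these traces can be told apart. Let

$$M=(K+1)4^{n+Q+1},\qquad\rho=\frac\mu8\,(2M)^{-1/(d-1)}.$$

**LEMMA 4.** *The codes can be chosen so that $\|v_k(N)-v_l(N')\|\ge\rho$ whenever $N$ and $N'$ are typical, $0\le k,l\le K$, and some $i\in I_{\le l}$ has $N_i\ge1$ and $N'_i=0$.*

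Fix such codes, and let $x^\circ=(K+1,0,(K+1)^2)$. For $i=1,\ldots,Q$, let $P_i$ be the convex hull of $x^\circ$ and all points $x_k(N)$ with $k\le K$, $N$ typical, and $N_i\ge1$. These polytopes are deterministic.

The final instance has $\xi=(i,\zeta)$, where $i$ is the label and $\zeta$ is independent and uniform on $[3,4]$. Its losses are $f_*$ and $f_0$ for the labels $*$ and $0$, and

$$c(x,\xi)=f_i(x)+\zeta\,\frac{(2K+3)^2}{\rho^4}\,\mathrm{dist}(x,P_i)^2,\qquad i=1,\ldots,Q. \tag{5}$$

At $x_k$, the added term vanishes for every sampled label and is large for every unsampled label in $I_{\le k}$. Theorem 2 follows after rescaling.

### 3.3. The Size of the Violations

In fixed dimension, the guaranteed size $\gamma$ of the violations in Theorem 2 is exponentially small in $n$. The covering argument of Luedtke and Ahmed (2008) shows that this is unavoidable.

**PROPOSITION 1.** *For a normalized instance and $\gamma,\delta\in(0,1)$, with probability at least $1-\delta$, all iterates satisfy*

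$$p_\gamma(x_k)\le\alpha+\sqrt{\frac{d\log(5/\gamma)+\log(1/\delta)}{2n}}.$$

This bound uses only sample feasibility. Theorem 2 shows that the structure of the remedy does not improve its dependence on $d$ and $\gamma$.

**COROLLARY 2.** *Fix $k\ge1$, $\delta\in(0,1)$, and $\alpha<\alpha'<\min\{1,(k+1)\alpha\}$. Let $n^*(d,\gamma)$ be the least sample size from which on $\Pr\{p_\gamma(x_k)\le\alpha'\}\ge1-\delta$ holds for all normalized instances of dimension $d$. There is $\gamma_0>0$ such that*

$$n^*(d,\gamma)=\Theta\big(d\log(1/\gamma)\big)\qquad\text{for }d\ge2\text{ and }0<\gamma\le\min\{\gamma_0,d^{-5}\}.$$

*Both $\gamma_0$ and the implied constants depend only on $\alpha,\alpha',k$, and $\delta$.*

By (2), the CVaR solution needs only $O(d)$ observations for the same guarantee, even with $\gamma=0$.

## 4. Affine Losses

In the portfolio and credit models of Hong et al. (2014), the loss is affine in $x$. The violation events are then half-spaces in the coefficients of the loss and have VC dimension at most $d+1$. By Lemma 1 and the uniform deviation bound for VC classes (Talagrand 1994), with probability at least $1-\delta$ all iterates satisfy

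$$p(x_k)\le\alpha+C_0\sqrt{\frac{d+\log(1/\delta)}{n}}, \tag{6}$$

where $C_0$ is an absolute constant. The CVaR solution does better: for fixed $\delta$ and $d\le n$, its excess risk is $O(d/n+1/\sqrt n)$ by (2). A single step can destroy this advantage permanently.

**THEOREM 3.** *Let $\alpha\le1/2$, $d\ge2$, and $\alpha n\ge2(d-1)$. There is an instance with affine losses, a linear objective, and a box $X$ such that, with probability at least $1-300/d$,*

$$p(x_k)\ge\alpha+\frac1{12}\sqrt{\frac{\alpha(d-1)}{n}}\qquad\text{for all }k\ge1.$$

We have not optimized the constants. The instance has $d-1$ pairs of equally likely scenario types, and one type in each pair must be violated. The CVaR solution chooses the type that happens to be rarer in the sample. The next step spends the apparent saving. Table 1 collects our results.

**Table 1.** Worst-case behavior before and after the remedy

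| Losses | Quantity | CVaR solution | Iterate $k\ge1$ | Conditions |
|---|---|---|---|---|
| Convex | Limiting expected risk | $\alpha$ | $\min\{1,(k+1)\alpha\}$ | Corollary 1 |
| Normalized | Sample size for $p_\gamma\le\alpha'$ | $O(d)$ | $\Theta(d\log(1/\gamma))$ | Corollary 2 |
| Affine | Excess risk | $O(d/n+1/\sqrt n)$ | $\Theta(\sqrt{d/n})$ | Theorem 3; fixed $\alpha,\delta$; large $d$ |

## 5. Practical Consideration of Safeguards

Of the two reassurances in Hong et al. (2014, §4.3), only the test on a fresh sample is reliable in general. The test detects the failure but does not repair it. If $\varepsilon<\min\{\alpha,1-\alpha\}$, then on the event of Theorem 2 all of $x_1,\ldots,x_K$ are infeasible. Any rule that selects one of $x_0,\ldots,x_K$ then returns either an infeasible point or the sample CVaR solution.

One additional convex program restores a distribution-free guarantee without worsening the objective. Given any iterate $x_k$, let $\hat x$ be the least-norm minimizer of $h$ over

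$$\{x\in X:\ c_j(x)\le0\ \text{ for all }j\in S\setminus V_S(x_k)\}.$$

The following statement is a simple form of the sampling-and-discarding bounds of Calafiore (2010) and Campi and Garatti (2011).

**PROPOSITION 2.** *Let $n>d$ and $\delta\in(0,1)$, and let $k$ be chosen by any rule. Then $h(\hat x)\le h(x_k)$, and with probability at least $1-\delta$,*

$$p(\hat x)\le\frac{\alpha n}{n-d}+\sqrt{\frac{d\log(en/d)+\log(1/\delta)}{2(n-d)}}.$$

The proof of Theorem 3 applies to every point of $X$ whose objective value is at least as good as that of $x_1$. It therefore applies to $\hat x$ when $k\ge1$. For fixed $\alpha$ and $\delta$ and large $d$, Proposition 2 is thus sharp up to the logarithm in the range of Theorem 3.

## 6. Conclusion

The CVaR-like approximation is about as easy to solve as the CVaR approximation, but it behaves differently under sampling. When one sample is reused and $d\ge2$, each step adds exactly $\alpha$ to the limiting worst-case risk, until that risk reaches one. For affine losses the effect is smaller, yet in the range of Theorem 3 the first step already attains the order of the uniform bound. Theorem 2 concerns a fixed number of iterations. We have not determined the worst-case risk of the limit points for general convex losses, nor that of a variant that draws a new sample at each step.

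## Appendix. Proofs

### A.1. Proof of Lemma 1

Since $F_S(x)\le\sum_{j\in S}[c_j(x)]^+=L_S(x,x)$, the point $x_{k-1}$ is feasible in Step $k$. This gives existence and monotonicity.

For the last claim we use induction. Let $U=V_S(x_{k-1})$, or $U=\emptyset$ if $k=0$, so that $|U|<m$. Suppose that $|V_S(x_k)|\ge m$, and let $U'=U\cap V_S(x_k)$. Give weight one to each index in $U'$, and spread the remaining weight $m-|U'|>0$ over $V_S(x_k)\setminus U'$. This shows that

$$F_S(x_k)>\sum_{j\in U'}c_j(x_k)\ge\sum_{j\in U}c_j(x_k).$$

By convexity, the last sum is at least the right-hand side of the constraint in Step $k$. This contradicts the feasibility of $x_k$. ∎

### A.2. Proof of Lemma 2

In the infeasible case, set $U=\emptyset$ and $D=X$. Otherwise set $U=V_S(x^*)$ and

$$D=\{x\in X:h(x)<h(x^*)\}\cup\{x\in X:h(x)\le h(x^*),\ \|x\|<\|x^*\|\}. \tag{7}$$

The set $D$ is convex and contains no feasible point. In the feasible case, it contains the segment $(x^*,x]$ for each $x\in D$. Let

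$$\Lambda=\Big\{\lambda\in[0,1]^S:\ \sum_j\lambda_j=m,\ \lambda_j=1\text{ for }j\in U\Big\},\qquad\Gamma(x,\lambda)=\sum_j\lambda_jc_j(x)-\ell(x).$$

We claim that $\max_{\lambda\in\Lambda}\Gamma(x,\lambda)>0$ on $D$. This is clear in the infeasible case. In the feasible case, the losses indexed by $U$ exceed all others near $x^*$. The convex function $\max_\Lambda\Gamma$ therefore equals $F_S-\ell$ near $x^*$. If it were nonpositive at some $x\in D$, it would be nonpositive on $[x^*,x]$, and $D$ would contain a feasible point. This proves the claim.

Let $\mathcal J$ be the family of sets $J$ with $U\subset J\subset S$ and $m\le|J|\le\lceil m\rceil+d$. Suppose that each $J\in\mathcal J$ has a point $x_J\in D$ with $F_J(x_J)\le\ell(x_J)$. The convex hull $D'$ of these finitely many points is a compact subset of $D$. By the claim and the minimax theorem, some $\lambda'\in\Lambda$ satisfies $\min_{D'}\Gamma(\cdot,\lambda')>0$. Let $x'$ attain this minimum. There are subgradients $g_j\in\partial c_j(x')$ such that

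$$\Big(\sum_j\lambda'_jg_j-\nabla\ell\Big)^T(x-x')\ge0\qquad\text{for all }x\in D'.$$

Choose a vertex $\lambda''$ that maximizes $\Gamma(x',\cdot)$ over the polytope $\{\lambda\in\Lambda:\sum_j\lambda_jg_j=\sum_j\lambda'_jg_j\}$. The subgradient inequality gives

$$\Gamma(x,\lambda'')\ge\Gamma(x',\lambda'')\ge\Gamma(x',\lambda')>0\qquad\text{for all }x\in D'.$$

The polytope is a box cut by $d+1$ equations, so $\lambda''$ has at most $d+1$ fractional entries. If it has none, its support has size $m$. If it has any, then at most $\lceil m\rceil-1$ entries equal one. In both cases its support $J$ belongs to $\mathcal J$. But then $F_J(x_J)-\ell(x_J)\ge\Gamma(x_J,\lambda'')>0$, a contradiction.

Hence $F_J>\ell$ on $D$ for some $J\in\mathcal J$. For $J\subset S'\subset S$ we have $F_J\le F_{S'}\le F_S$. Thus all of $D$ remains infeasible, and $x^*$, if it exists, remains feasible. ∎

### A.3. Proof of Theorem 1

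Write $x_k(S)$ for the iterate computed from an index set $S$, always with the same $m=\alpha n$. By Lemma 1, Lemma 2 applies to Steps $0,\ldots,k$, or to Step 0 alone if that step is infeasible. Let $J(S)$ be the union of the resulting sets, so that $|J(S)|\le s_k$.

If $J(S)\subset S'\subset S$, then $S'$ produces the same iterates as $S$ through Step $k$. Indeed, if the two runs agree at $x_{i-1}$, they have the same violated set there and hence the same linearization. Lemma 2 then gives the same $x_i$. Consequently, for $R\subset S$,

$$R\cap J(S)=\emptyset\ \Longrightarrow\ x_k(S\setminus R)=x_k(S),\text{ and no scenario in }R\text{ is violated there.} \tag{8}$$

Take $S=\{1,\ldots,n+1\}$. By exchangeability and (8),

$$(n+1)\,\mathrm E[p(x_k)]=\mathrm E\,\big|\{j\in S:c_j(x_k(S\setminus\{j\}))>0\}\big|\le s_k.$$

For (2), take $S=\{1,\ldots,n\}$ and $\tau=\log(1/\delta)$. Denote the bound by $\bar p$, and assume that $\bar p<1$. Put

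$$r^*=\frac{n\sqrt\tau}{\sqrt{s_k}+\sqrt\tau},\qquad r=\lceil r^*\rceil,\qquad\nu=\frac{s_k}{n-r^*}.$$

Then $\bar p=\nu+\tau/r^*$. In particular, $\nu<1$, and so $n-r\ge s_k\ge m$.

Let $R$ be an independent, uniformly chosen $r$-element subset of $S$. Given the sample, $R$ avoids $J(S)$ with probability

$$\prod_{i=0}^{r-1}\Big(1-\frac{|J(S)|}{n-i}\Big)\ge(1-\nu)^r.$$

Given $R$, its scenarios are independent of $x_k(S\setminus R)$. Thus (8) yields

$$(1-\nu)^r\Pr\{p(x_k)>\bar p\}\le\Pr\{p(x_k(S\setminus R))>\bar p\text{ and no scenario in }R\text{ is violated there}\}\le(1-\bar p)^r.$$

Finally, $(1-\bar p)/(1-\nu)\le1-(\bar p-\nu)\le e^{-\tau/r^*}$. Hence $\Pr\{p(x_k)>\bar p\}\le\delta$. ∎

### A.4. Proof of Lemma 3

We use induction on $k$, with $(y_{-1},w_{-1})=(-1,0)$. At every point of $X$, the violated scenarios are those labeled $*$. Since $f_*$ is quadratic, the constraint of Step $k$, divided by $m'$, is

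$$\Psi_k(x):=\kappa\{(y-y_{k-1})^2+\eta\|w-w_{k-1}\|^2\}+H(x)\le0.$$

Here $H(x)$ is the largest weighted average of the other sampled losses, with weights in $[0,1]$ that sum to $m'$.

*Location of $y_k$.* On $X$ we have $|H+1|\le\theta-8\eta$ and $\kappa\eta\|w-w_{k-1}\|^2\le8\eta$. Hence

$$|\Psi_k(x)-\kappa(y-y_{k-1})^2+1|\le\theta.$$

The set $X$ contains points with $y=y_{k-1}+1-\theta$, and they are feasible because $(1+\theta)(1-\theta)^2<1-\theta$. Points with $y\ge y_{k-1}+1+2\theta$ are infeasible because $(1-\theta)(1+2\theta)^2>1+\theta$. The optimal $y_k$ therefore satisfies $|y_k-y_{k-1}-1|\le2\theta$, and $|y_k-k|\le2\theta(k+1)\le\frac15$.

*Uniqueness.* Let $x\in X$ with $|y-k|\le\frac14$. Since $|\sigma_i-2a_i^Tw|\le\frac34$, we have $f_i(x)>f_0(x)$ for $i\in I_k$ and $f_i(x)<f_0(x)$ for all other $i\ge1$. By (4), the maximum defining $H$ gives full weight to the scenarios in $I_k$ and the remaining weight to label $0$. Thus

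$$H(x)=-1+\eta\Big\{z+By^2+\frac{N(I_k)}{m'}+\bar\sigma_k-2\bar a_k^Tw\Big\},\qquad(\bar\sigma_k,\bar a_k)=\frac1{m'}\sum_{i\in I_k}N_i(\sigma_i,a_i).$$

No point of $X$ with $y=y_k$ has $\Psi_k<0$, since a small move toward $x^\circ$ would then improve the objective. The optimal solutions are therefore the minimizers of $\Psi_k$ on the slice $y=y_k$, and the minimum is zero. Minimizing first over $z$ and then over $w$ gives the unique solution

$$z_k=\|v_k\|^2,\qquad w_k=\frac{\kappa w_{k-1}+\bar a_k}{\kappa+1}. \tag{9}$$

This point lies in $X$, because $\|w_k\|\le\frac14$ by induction.

*Dependence on the codes.* By (9), the equation $\Psi_k(x_k)=0$ has the form

$$\kappa(y_k-y_{k-1})^2+\eta(1+B)y_k^2+\eta\bar\sigma_k=R_k,$$

where $R_k$ does not depend on $\sigma_1,\ldots,\sigma_Q$. Since $\theta\le\frac1{20}$, we have $2\kappa(y_k-y_{k-1})\in[1.7,2.4]$ and $|2\eta(1+B)y_k|\le0.1$. The derivative $G_k$ of the left-hand side with respect to $y_k$ thus lies in $[1,3]$. Hence $y_k$ is the larger root of this quadratic equation, it is a simple root, and it depends smoothly on $\sigma_i$. The quantities $t_k=-\partial y_k/\partial\sigma_i$ satisfy $t_{-1}=0$ and

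$$G_kt_k=2\kappa(y_k-y_{k-1})\,t_{k-1}+\eta N_i1_{\{i\in I_k\}}/m'.$$

Likewise, (9) shows that $w_k$ is affine in $a_i$, with a scalar coefficient $u_k$ that depends only on $N$, and $u_{-1}=0$. Both sequences are nonnegative, and

$$t_k\ge\tfrac13\big(t_{k-1}+\eta N_i1_{\{i\in I_k\}}/n\big),\qquad u_k\ge\tfrac13\big(u_{k-1}+N_i1_{\{i\in I_k\}}/n\big).$$

If $i\in I_{\le k}$ and $N_i\ge1$, then both $t_k$ and $u_k$ are at least $\mu$. ∎

### A.5. Proof of Lemma 4

If $k\ne l$, the $y$-coordinates differ by at least $\frac35>\rho$. For $k=l$, draw all $\sigma_i$ and $a_i$ independently and uniformly from their ranges. Fix a triple $(k,N,N')$ as in the statement, together with one label $i$ that satisfies its condition. Condition on the codes of all other labels. Then $v_k(N')$ is fixed, because $N'_i=0$.

By Lemma 3, the inequality $\|w_k(N)-w_k(N')\|<\rho$ confines $a_i$ to a ball of radius $\rho/\mu$. It therefore has probability at most $(4\rho/\mu)^{d-2}$. Given $a_i$, the inequality $|y_k(N)-y_k(N')|<\rho$ confines $\sigma_i$ to an interval of length $2\rho/\mu$, and so has probability at most $8\rho/\mu$. The triple thus fails with probability at most $(8\rho/\mu)^{d-1}=1/(2M)$.

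There are $\binom{n+Q+1}{n}\le2^{n+Q+1}$ count vectors, and hence at most $M$ triples. With probability at least $\frac12$, none fails. ∎

### A.6. Proof of Theorem 2

The constants $C_1,C_2,C_3$ below depend only on $\alpha,\varepsilon$, and $K$.

*The assumptions.* The squared distance to a nonempty closed convex set is convex and continuously differentiable, so the losses (5) are too. On $X$ we have $f_*>0$ and $f_i<0$ for $i\ge0$. For a given $x$ and label, the loss therefore vanishes for at most one $\zeta$. The diameter of $X$ is at most $C_1$. Since $P_i\subset X$, the losses are bounded on $X$ and have Lipschitz constant at most $C_2\rho^{-4}$ there. Assumptions 1–3 follow.

*The sample is typical.* The frequencies $N_*/n$ and $N_0/n$ have means $\beta$ and $2\beta$. The mean of $N(I_k)/n$ is within $\beta/n$ of $\alpha-2\beta$. Each of these $K+3$ frequencies has variance at most $1/n$. At the values $\beta$, $2\beta$, and $\alpha-2\beta$, we have $m'/n=\alpha-\beta$ and $\kappa=1$, and all inequalities in (4) are strict. By Chebyshev's inequality, $N$ is typical with probability at least $1-\varepsilon$ once $n\ge C_3$. Assume from now on that it is.

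*The iterates are unchanged.* For every sampled label $i\ge1$, the points $x_0(N),\ldots,x_K(N)$ lie in $P_i$. At these points, all sampled losses equal their base values. Suppose that $k=0$ or that the preceding iterate is $x_{k-1}(N)$. In the latter case, the violated scenarios there are exactly those labeled $*$. In both cases, Step $k$ has the same right-hand side as in the base instance. Its left-hand side is at least the base one, with equality at $x_k(N)$. Hence $x_k(N)$ is still the unique solution. Also, $|V_S(x_k)|=N_*\le2\beta n\le\varepsilon n$. This proves assertions 1 and 2.

*Unsampled labels are violated.* Let $i\in I_{\le k}$ with $N_i=0$. Consider the affine function

$$\phi(v,z)=z-2v_k^Tv+\|v_k\|^2.$$

It vanishes at $x_k$ and equals $\|v-v_k\|^2$ on the paraboloid $z=\|v\|^2$. It is at least $\rho^2$ at $x^\circ$, and by Lemma 4 also at every other point that generates $P_i$. Hence $\phi\ge\rho^2$ on $P_i$. Since $\|\nabla\phi\|\le1+2\|v_k\|\le2K+3$,

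$$\mathrm{dist}(x_k,P_i)\ge\frac{\rho^2}{2K+3}.$$

By (5), every scenario with label $i$ has $c(x_k,\xi)\ge f_i(x_k)+3>1$.

The set $I_{\le k}$ has $\min\{(k+1)b,Q\}$ elements. At most $n$ of them occur in the sample, and $nq\le\beta$. Therefore

$$p_1(x_k)\ge\min\{(k+1)(\alpha-2\beta),\,1-3\beta\}-\beta\ge\min\{1,(k+1)\alpha\}-\varepsilon.$$

*Normalization.* Divide the decision variables by $C_1$ and the losses by $C_1C_2\rho^{-4}$. The instance becomes normalized, and the iterates are merely rescaled. The loss threshold $1$ becomes

$$\frac{\rho^4}{C_1C_2}=\frac{(\mu/8)^4}{C_1C_2}\exp\Big(-\frac{4\log(2M)}{d-1}\Big).$$

Here $\mu$ is a constant multiple of $1/n$, $\log(2M)=O(n)$, and $d-1\ge d/2$. The threshold is thus at least $C^{-1}n^{-4}e^{-Cn/d}$ for a suitable $C\ge\max\{1,C_3\}$. This proves assertion 3. ∎

### A.7. Proofs of Proposition 1 and Corollary 2

The set $X$ contains a $(\gamma/2)$-net with at most $(5/\gamma)^d$ points. Apply Hoeffding's inequality to the event $\{c(x',\xi)>\gamma/2\}$ at each net point $x'$. With probability at least $1-\delta$, none of these events has a probability that exceeds its sample frequency by more than the stated square root.

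Choose $x'$ within $\gamma/2$ of $x_k$. Then $p_\gamma(x_k)\le p_{\gamma/2}(x')$. Moreover, $c_j(x')>\gamma/2$ implies $c_j(x_k)>0$, so the sample frequency at $x'$ is below $\alpha$ by Lemma 1. This proves Proposition 1 and the upper bound in Corollary 2.

For the lower bound, apply Theorem 2 with $K=k$ and with $\varepsilon$ smaller than both $1-\delta$ and $\min\{1,(k+1)\alpha\}-\alpha'$. Take $n=\lfloor d\log(1/\gamma)/(10C)\rfloor$. If $\gamma_0$ is small enough, then $n\ge C$ and, using $d^{-4}\ge\gamma^{4/5}$,

$$C^{-1}n^{-4}e^{-Cn/d}\ge\frac{\gamma^{9/10}}{C\log^4(1/\gamma)}\ge\gamma.$$

The guarantee therefore fails at this sample size. ∎

### A.8. Proof of Theorem 3

We may assume that $d>300$. Let $r=d-1$ and $\Delta=\sqrt{rm}/(12n)\le\alpha/12$. Write $x=(u,y)$, and take $X=[-2,2]^r\times[-400,1]$ and $h(x)=-y$. A scenario consists of a type and an independent $\zeta$ that is uniform on $[0,1]$. The types are as follows, where $i=1,\ldots,r$.

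| Type | Probability | Loss |
|---|---|---|
| I | $\alpha/4$ | $50$ |
| $(i,+)$ | $\alpha/(4r)$ | $(1+\frac1{2n})u_i+\zeta$ |
| $(i,-)$ | $\alpha/(4r)$ | $-u_i+\zeta$ |
| II | $\alpha/2+\Delta$ | $y+\zeta/n$ |
| III | $1-5\alpha/4-\Delta$ | $y-1-\zeta$ |

Assumptions 1–3 clearly hold. At every $x$, type I and at least one type in each pair are violated almost surely. If $y\ge0$, so is type II. Thus $y\ge0$ implies $p(x)\ge\alpha+\Delta$. Since $y_k$ is nondecreasing, it suffices to show that $y_1\ge0$ with the stated probability.

Denote the type counts by $N_{\rm I}$, $N_{i\pm}$, and $N_{\rm II}$, and put

$$W=N_{\rm I}+\sum_i(N_{i+}+N_{i-}),\qquad Z=N_{\rm I}+N_{\rm II}+\sum_i\min\{N_{i+},N_{i-}\}.$$

Consider the event

$$N_{\rm I}\ge m/8,\qquad W\le7m/8,\qquad Z\le m-1. \tag{10}$$

*Probability of (10).* The binomial variables $N_{\rm I}$ and $W$ have means $m/4$ and $3m/4$. By Chebyshev's inequality, the first two conditions fail with total probability at most $64/m\le32/r$.

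The difference $D_i=N_{i+}-N_{i-}$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $\sigma^2=m/(2r)\ge1$, and $\mathrm ED_i^4\le\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\mathrm E|D_i|\ge\sigma^3/(\mathrm ED_i^4)^{1/2}\ge\sigma/2$. Since $r\sigma/4\ge2n\Delta$,

$$\mathrm EZ=m+n\Delta-\tfrac12\sum_i\mathrm E|D_i|\le m-n\Delta.$$

Deleting one observation changes $Z$ by at most one, and not at all if its type is III. The Efron–Stein inequality therefore gives $\mathrm{Var}\,Z\le n(5\alpha/4+\Delta)\le4m/3$. Because $\sqrt{rm}\ge156$, we have $n\Delta-1\ge\sqrt{rm}/13$. Chebyshev's inequality yields $\Pr\{Z>m-1\}\le226/r$. Altogether, (10) fails with probability at most $258/r\le300/d$.

*Step 0.* Assume (10). At $(u,y)=(0,-400)$ we have $F_S\le50W-399(m-W)<0$, so Step 0 is feasible. If $y\ge-4$, all losses are at least $-6$, and $F_S\ge50N_{\rm I}-6m>0$. Hence $y_0<-4$.

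For $y<-4$, the losses of types II and III are smaller than all others. In this region,

$$F_S(x)=\text{constant}+\sum_ie_iu_i+(m-W)y,\qquad e_i=\Big(1+\frac1{2n}\Big)N_{i+}-N_{i-}.$$

Consider a pair that occurs in the sample. Then $e_i>0$ if $N_{i+}\ge N_{i-}$, and $e_i<0$ otherwise. Optimality forces $u_i=-2\,\mathrm{sign}(e_i)$, since otherwise we could lower $F_S$ and then raise $y$. So exactly $\min\{N_{i+},N_{i-}\}$ scenarios of this pair are violated at $x_0$, each with loss at least $2$. Its other scenarios have loss at most $-1$. It follows that $|V_S(x_0)|=Z-N_{\rm II}$.

*Step 1.* Let $x'$ be obtained from $x_0$ by setting $y=0$. Since the losses are affine, $L_S(x',x_0)=\sum_{j\in V_S(x_0)}c_j(x')$. At $x'$, the scenarios in $V_S(x_0)$ have loss at least $2$, those of type II have loss in $[0,1/n]$, and all others have loss at most $-1$. Hence

$$F_S(x')-L_S(x',x_0)\le N_{\rm II}/n-(m-Z)\le0.$$

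Thus $x'$ is feasible in Step 1, and $y_1\ge0$. ∎

### A.9. Proof of Proposition 2

The point $x_k$ is feasible for the additional program, so $h(\hat x)\le h(x_k)$. Also, $V_S(\hat x)\subset V_S(x_k)$, so $\hat x$ violates fewer than $\alpha n$ scenarios.

Define $D$ by (7) with $x^*=\hat x$. The convex sets $D$ and $\{c_j\le0\}$, for $j\in S\setminus V_S(x_k)$, have no common point. By Helly's theorem, some $d+1$ or fewer of them have no common point. The set $D$ is among these, because all the others contain $\hat x$. Hence, for some $J$ with $|J|\le d$, the point $\hat x$ is the least-norm minimizer $\hat x_J$ of $h$ over $\{x\in X:c_j(x)\le0,\ j\in J\}$.

There are at most $(en/d)^d$ such sets $J$. For each, $\hat x_J$ is independent of the other $n-|J|\ge n-d$ observations. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ no $\hat x_J$ has a risk that exceeds its violation frequency on those observations by more than the stated square root. For $\hat x$, this frequency is at most $\alpha n/(n-d)$. ∎
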